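# AN APPROXIMABILITY DICHOTOMY FOR MAX CSP WITH GIVEN SIZES OF PARTS UNDER THE SMALL-SET EXPANSION HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a payoff function $\varphi:D^r\to\mathbb Q_+$, weighted $r$-tuples of vertices, and a size for each label in $D$, the problem MAX CSP($\varphi$) WITH GSP asks for a labeling that has these sizes and maximum total payoff. For every fixed $r$ we determine, under the small-set expansion hypothesis (for randomized algorithms), which classes of payoff functions admit a constant-factor approximation. The answer is given by a local parameter, the exchange number $K$ of $\varphi$. One deterministic algorithm has ratio $\Omega_r(K^{-r-1})$, and under the hypothesis every polynomial-time algorithm has ratio $O_r(K^{-1/(3r^3)})$. Neither bound depends on the number of parts. If $K=\infty$, the exponential time hypothesis excludes even almost polynomial factors. When the labels and their proportions are fixed, with smallest proportion $\mu>0$, we round a linear relaxation at its asymptotic integrality gap, up to any $\varepsilon>0$. Under the small-set expansion hypothesis this is optimal up to a factor $O_r(\log(1/\mu))$.

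**Key words.** approximation algorithm, constraint satisfaction, cardinality constraint, dichotomy, linear relaxation, small-set expansion

**AMS subject classifications.** 68W25, 68Q17, 90C27, 05C85

## 1. Introduction.

Let $D$ be a finite set of labels and let $\varphi:D^r\to\mathbb Q_+$ be a payoff function. An instance of MAX CSP($\varphi$) with given sizes of parts (WITH GSP) consists of a set $V$ of $n$ vertices, a list of constraints, and nonnegative integers $p_b$, $b\in D$, with sum $n$. A constraint is a tuple $e=(e_1,\dots,e_r)$ of distinct vertices with a rational weight $w_e>0$. The task is to give the label $b$ to exactly $p_b$ vertices so that the resulting labeling $\sigma$ maximizes
$$\sum_e w_e\,\varphi(\sigma(e_1),\dots,\sigma(e_r)).$$

Without the sizes, a random labeling gives a constant factor for every fixed $\varphi$, and Raghavendra [Ra08] identified the best factor under the unique games conjecture. With the sizes, constant factors have been found one problem at a time. Pipage rounding gave them for cuts in graphs and hypergraphs [AS99, AS00], and Ageev, Hassin, and Sviridenko [AHS01] obtained $1/2$ for directed cuts. Other examples are maximum linear arrangement [HR00] and maximum quadratic assignment with the triangle inequality [ArHS01]. For MAX CUT WITH GSP, semidefinite programming now gives about $0.858$ [RT12, MPV25], with matching unique games hardness [AuS19]. The same family, however, contains DENSEST $k$-SUBGRAPH and unrestricted quadratic assignment, which have no constant-factor approximation under standard assumptions [Ma17, MMS14].

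The directed cut lies close to the boundary. Example 1 of [AHS01] shows that its relaxation can collect almost all its value from arcs whose two ends both receive an unlikely label. This also happens for DENSEST $k$-SUBGRAPH. For directed cuts the loss can be recovered by redistributing labels among the vertices. We ask for which payoff functions such a redistribution exists, and whether any other method can succeed when it does not.

Our main result (Theorem 2.1) answers both questions for every fixed arity and any number of parts, assuming the small-set expansion hypothesis (SSE). We define an *exchange number* $K(\varphi)$ by a local inequality, and show that the best approximation ratio lies between two fixed powers of $1/K(\varphi)$. The algorithmic half needs no assumption. Thus, under SSE, a class of payoff functions admits a constant factor if and only if its exchange numbers are bounded. This is also exactly when the natural linear relaxation has bounded asymptotic gap (Theorem 7.1). For a fixed $\varphi$ the dichotomy holds under the exponential time hypothesis (ETH) as well (Theorem 6.1).

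A second result (Theorem 7.2) is sharper but requires fixed labels and fixed positive proportions $p_b/n$. Under SSE it determines the best ratio up to a factor $O_r(\log(1/\mu))$, where $\mu$ is the smallest proportion. These are classification results. We do not determine exact thresholds or improve the constants for the particular problems listed above.

The closest earlier work is that of Ghoshal and Lee, which concerns two labels. In [GL22] they characterize the approximability of Boolean predicates under an *upper bound* on the number of ones. For $|D|=2$, the criterion of Theorem 6.1 is a two-sided form of theirs. In [GL23] they treat an exact proportion $\mu$ and turn Lasserre integrality gaps into SSE-hardness, losing a factor $O_r(\log^2(1/\mu))$. Theorem 7.2 starts from a weaker relaxation, allows any number of labels, loses only one logarithm, and includes an algorithm. It is the counterpart, for given sizes, of a theorem of Khot and Saket [KS15]. Exact satisfiability with given sizes was classified by Bulatov and Marx [BM10].

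The algorithm (section 3) sorts the vertices by degree, assigns labels in that order, and shuffles half of them. The converse has two steps. Section 4 turns any fractional solution into hard instances, and section 5 applies this to parts of widely different sizes to derive the exchange inequality. Sections 6 and 7 treat fixed payoff functions and the linear relaxation. The last section makes the criterion explicit for digraph patterns and for quadratic assignment.

## 2. The exchange condition.

Throughout, $r\ge2$ is fixed, $[r]=\{1,\dots,r\}$, and $c_r,C_r$ denote positive constants depending only on $r$. We write $W=\sum_e w_e$ and denote the optimum by OPT. An algorithm has ratio $\alpha\le1$ if the (expected) value of its output is at least $\alpha\,\mathrm{OPT}$.

Let $a\in D^r$, let $\preceq$ be a linear order on $[r]$, and let $t_1,\dots,t_K$ be labels, not necessarily different, with $K\ge r$. A *substitute* for $a$ is a tuple obtained as follows. Take $(t_{k_1},\dots,t_{k_r})$ with distinct indices $k_1,\dots,k_r$. Then either leave it unchanged, or replace the entry in one position $j$ by some $a_l$ with $j\preceq l$.

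*$K$-exchange condition:* for all $a$, $\preceq$, and $t_1,\dots,t_K$, some substitute $b$ satisfies $\varphi(b)\ge\varphi(a)/K$.

The *exchange number* $K(\varphi)$ is the least integer $K\ge r$ for which the condition holds, and is $\infty$ if there is none.

*Example* 1. For the directed cut, $\varphi(a_1,a_2)=a_1(1-a_2)$ on $\{0,1\}$. One of $(1,t_1)$ and $(t_1,0)$ has payoff 1, so $K=2$. Every metric has $K=2$, and the hypergraph cut with any number of parts has $K=r$. For DENSEST $k$-SUBGRAPH, $\varphi(a_1,a_2)=a_1a_2$, and taking all $t_k=0$ shows that $K=\infty$. The equality predicate on $q\ge2$ labels has $K=q$.

We next state the hypothesis. Consider a regular graph with vertex set $U$ and random walk matrix $P$. Measures and inner products on $U$ are taken with respect to the uniform distribution.

*Hypothesis SSE:* for every $\eta>0$ there is a rational $\delta>0$ such that no randomized polynomial-time algorithm distinguishes the following cases (with $\delta|U|$ an integer).

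- YES: some $S\subseteq U$ of measure $\delta$ has $\langle 1_S,P1_S\rangle\ge(1-\eta)\delta$.
- NO: every $S\subseteq U$ of measure $\delta$ has $\langle 1_S,P1_S\rangle\le\eta\delta$.

This follows from the NP-hardness conjectured by Raghavendra and Steurer [RS10] together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

THEOREM 2.1. *Fix $r\ge2$.*

(i) *There is a deterministic polynomial-time algorithm that receives the table of $\varphi$ and an instance of* MAX CSP($\varphi$) WITH GSP, *and has ratio at least $c_rK(\varphi)^{-r-1}$.*

(ii) *Assume SSE and fix $\varphi$. If* MAX CSP($\varphi$) WITH GSP *has a randomized polynomial-time algorithm with ratio $\alpha>0$, then $K(\varphi)\le C_r\alpha^{-3r^3}$.*

COROLLARY 2.2. *Assume SSE. Let $\mathcal C$ be any class of $r$-ary payoff functions on finite label sets. The problem in which $\varphi\in\mathcal C$ is part of the input has a constant-factor approximation if and only if $\sup_{\varphi\in\mathcal C}K(\varphi)<\infty$.*

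One may also let each constraint $e$ carry its own function $\varphi_e$ from a fixed finite set $\Gamma$ of functions on $D^r$. Solving the problem separately for each member of $\Gamma$ and keeping the best labeling loses a factor of at most $|\Gamma|$. Hence $\Gamma$ admits a constant factor exactly when all its members do.

## 3. Algorithm SHUFFLE.

In this section we prove Theorem 2.1(i). Create $n$ *slots*, $p_b$ of which carry the label $b$, and evaluate $\varphi$ on slots through their labels. A feasible solution is then a bijection from vertices to slots.

Let $\bar\varphi$ be the mean of $\varphi$ over all $r$-tuples of distinct slots, and let $g_j(s)$ be the mean over those having the slot $s$ in position $j$. Let $d_j(v)=\sum_{e:\,e_j=v}w_e$, and put
$$A=\max_{j\in[r]}\ \max_\sigma\ \sum_{v}d_j(v)\,g_j(\sigma(v)),\tag{3.1}$$
where $\sigma$ ranges over bijections. Averaging over $\sigma$ shows that $A\ge W\bar\varphi$.

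ALGORITHM SHUFFLE. Find $j$ and $\sigma$ attaining (3.1) by sorting the vertices by $d_j$ and the slots by $g_j$. Declare each vertex *free* independently with probability $1/2$. Permute the slots of the free vertices uniformly at random.

Combining a greedy assignment with random displacement is an idea that goes back to [HR00, ArHS01]. The main point here is the following comparison with the optimum.

LEMMA 3.1. *If $K=K(\varphi)<\infty$, then $\mathrm{OPT}\le(r^2+1)(r+1)^rK^{r+1}A$.*

*Proof.* We first show that every tuple $a$ of distinct slots and every order $\preceq$ satisfy
$$\varphi(a)\le(r+1)^rK^{r+1}\Big(\bar\varphi+\sum_{j\preceq l}g_j(a_l)\Big).\tag{3.2}$$
If $n<K+r$, this follows from $\varphi(a)\le n^r\bar\varphi\le(2K)^r\bar\varphi$.

Otherwise, let $t_1,\dots,t_K$ be uniformly random distinct slots not occurring in $a$. The sum of the payoffs of all substitutes is at least $\varphi(a)/K$. There are at most $K^r$ substitutes without a replacement, and at most $K^{r-1}$ for each pair $j\preceq l$. One of the first kind is uniform on a subset of the tuples defining $\bar\varphi$. One of the second kind is uniform on a subset of those defining $g_j(a_l)$. Since $n\ge2r$, both subsets have relative size at least
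$$\prod_{i=0}^{r-1}\frac{n-r-i}{n-i}\ge(r+1)^{-r}.$$
Taking expectations gives (3.2).

Let $\sigma^*$ be optimal. For each constraint $e$ choose an order $\preceq_e$ such that $j\preceq_e l$ implies $d_j(e_j)\ge d_l(e_l)$. Thus a vertex borrows a slot only from a vertex of no larger degree. Fix $j,l\in[r]$ and define
$$z_{uv}=\sum_{e:\ e_j=u,\ e_l=v,\ j\preceq_e l}\frac{w_e}{d_j(u)}.\tag{3.3}$$
The row sums of $z$ are at most 1. Each summand is at most $w_e/d_l(v)$, so the column sums are also at most 1. Therefore $z$ is dominated by a doubly stochastic matrix, that is, by a convex combination of permutation matrices. It follows that
$$\sum_{e:\ j\preceq_e l}w_e\,g_j(\sigma^*(e_l))=\sum_{u,v}z_{uv}\,d_j(u)\,g_j(\sigma^*(v))\le A.$$
Now apply (3.2) to $\sigma^*(e)$ and $\preceq_e$, multiply by $w_e$, and sum over $e$. □

*Analysis.* Let $j$ and $\sigma$ be the choices of the algorithm. Fix a constraint $e$ and a tuple $s$ of distinct slots with $s_j=\sigma(e_j)$. The vertices $e_i$ and $\sigma^{-1}(s_i)$, $i\ne j$, all differ from $e_j$. With probability at least $2^{1-2r}$ they are all free and $e_j$ is not. Given any such set of free vertices, $e$ lands on $s$ with probability at least $1/((n-1)\cdots(n-r+1))$.

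Summing over $s$, the expected payoff of $e$ is at least $2^{1-2r}g_j(\sigma(e_j))$. The expected value of the output is therefore at least $2^{1-2r}A$.

The method of conditional expectations removes the randomness: first decide which vertices are free, and then place them one at a time. In the first stage, the probability that $e$ lands on $s$ depends only on the status of at most $2r$ vertices and on the number of free vertices. In the second stage it is a probability for a uniform permutation. All conditional expectations are thus computable in polynomial time. Together with Lemma 3.1 this proves Theorem 2.1(i).

## 4. From fractional solutions to hard instances.

A *model* consists of

- a finite set of vertices $v$, each with a positive integer multiplicity $n_v$ and a rational distribution $x_v$ on $D$;
- constraints $e$, each with a weight $w_e$, a payoff function $\varphi_e$, and a rational distribution $\lambda_e$ on $D^r$ whose $j$th marginal is $x_{e_j}$.

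Its *value* is $\mathrm{val}=\sum_e w_e\,\mathbb E_{\lambda_e}\varphi_e$. A family $y=(y_v)$ of distributions on $D$ is *feasible* if $\sum_v n_vy_v=\sum_v n_vx_v$. For $0\le\theta<1$ put
$$F_\theta(y)=\sum_e w_e\sum_{b\in D^r}\varphi_e(b)\prod_{j=1}^r y_{e_j}(b_j)^{1-\theta}.$$
In particular, $F_0(y)$ is the expected payoff when labels are drawn independently.

THEOREM 4.1. *Assume SSE. Fix a model and a rational $\theta\in(0,1)$. Suppose that a randomized polynomial-time algorithm has ratio $\alpha$ on instances that use the payoff functions of the model and have sizes proportional to $\sum_v n_vx_v$. Then*
$$\max_{y\ \mathrm{feasible}}F_\theta(y)\ \ge\ \frac{\alpha\theta}{32r^2}\,\mathrm{val}.\tag{4.1}$$

The construction uses unordered tuples of vertices, as in [RS10, RST12], and weak correlation between them, as in [KS15, GL22, GL23]. The analysis adapts the induction with third moments of De, Mossel, and Neeman [DMN13]. Symmetry and expansion bound these moments directly, so no invariance principle or decoding step is needed.

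*Proof.* Given $\varepsilon>0$, we choose $\eta$ and transform a graph as in SSE into an instance such that
$$\mathrm{OPT}\ge\frac{\theta}{32r^2}\,\mathrm{val}\quad\text{(YES)},\qquad\mathrm{OPT}\le\max_yF_\theta(y)+\varepsilon\quad\text{(NO)}.\tag{4.2}$$
If (4.1) failed, then for small $\varepsilon$ repeated runs of the algorithm would distinguish the two cases.

We take $\eta\le1/(8r)$ and may assume $\delta|U|\ge2$. A random set $S$ of measure $\delta$ has $\mathbb E\langle1_S,P1_S\rangle\ge\delta^2/2$. So NO instances exist only if $\delta\le2\eta$, and we may assume this too. Put
$$\rho=\theta/r,\qquad R=\lfloor1/(4r\delta)\rfloor\ge1/(8r\delta).$$
Let $Q$ be a common denominator of all the numbers $x_v(b)$.

*The vertices.* Call the elements of $U\times D$ *points*. Let $\nu_v$ be the product of the uniform distribution on $U$ and $x_v$. Replace $v$ by a cloud of $n_vN$ vertices, where $N=Q(Q|U|)^{2R}$. Divide the cloud into cells, one for each multiset $X$ of $2R$ points. The cell of $X$ has $n_vN\Pr[X]$ vertices, where $\Pr[X]$ is the probability that $2R$ independent samples from $\nu_v$ form $X$. This number is an integer divisible by $Q$. The sizes of the parts are $p=N\sum_vn_vx_v$.

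*The constraints.* For a constraint $e$ of the model, generate sequences $X^1,\dots,X^r$ of $2R$ points each, independently for each coordinate $i$.

1. Let $i\le R$. With probability $\rho$ the coordinate is *shared*: draw a uniform $u\in U$ and $a\sim\lambda_e$, and set $Y_i^j=(u,a_j)$ for all $j$. Otherwise draw the points $Y_i^j\sim\nu_{e_j}$ independently. In either case obtain $X_i^j$ from $Y_i^j$ by one step of the walk $P$ in the first component, independently for each $j$.
2. For $i>R$, draw the points $X_i^j\sim\nu_{e_j}$ independently.

Each $X^j$ consists of independent samples from $\nu_{e_j}$. For each $j$ choose a uniform vertex from the cell of $X^j$ in the cloud of $e_j$. Every possible outcome becomes a constraint with payoff function $\varphi_e$ and weight $w_e$ times its probability. Since $R$ is a constant, the construction takes polynomial time.

*The YES case.* Call a point *marked* if its first component lies in $S$. If $X$ contains exactly one marked point, counted with multiplicity, give the label of that point to the whole cell of $X$. Label every other cell in the cloud of $v$ in the proportions $x_v$. The two components of a point are independent, so the cloud of $v$ is labeled exactly in the proportions $x_v$. The labeling is therefore feasible.

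For $i\le R$, consider the event that coordinate $i$ is shared, that $X_i^1,\dots,X_i^r$ are marked, and that no other point of the $r$ sequences is marked. By Jensen's inequality on $S$, we have $\mathbb E(P1_S)^r\ge\delta(1-\eta)^r\ge\delta/2$. The event thus has probability at least
$$\rho\cdot\frac\delta2\cdot(1-2Rr\delta)\ge\frac{\rho\delta}4.$$
These $R$ events are disjoint, and conditionally on each of them the tuple of labels has distribution $\lambda_e$. Since $R\rho\delta/4\ge\theta/(32r^2)$, the first half of (4.2) follows.

*The NO case.* First observe that if $M$ is a positive integer and $B,B'\subseteq U$ have measure at most $M\delta$, then
$$\langle1_{B'},P1_B\rangle\le9M^2\eta\delta.\tag{4.3}$$
Indeed, each set splits into at most $3M$ pieces of size at most $\lfloor\delta|U|/2\rfloor$, and any two pieces lie in a common set of measure $\delta$.

Fix a feasible labeling, and let $y_v(c)$ be the fraction of the cloud of $v$ that has label $c$. Then $y$ is feasible. Fix $e$ and $b\in D^r$. Let $h_j(X)\in[0,1]$ be the fraction of vertices labeled $b_j$ in the cell of $X$ in the cloud of $e_j$. This is a symmetric function of $2R$ points with mean $y_{e_j}(b_j)$. It suffices to prove that
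$$\mathbb E\prod_jh_j(X^j)\le\prod_jy_{e_j}(b_j)^{1-\theta}+\varepsilon',\tag{4.4}$$
where $\varepsilon'$ can be made arbitrarily small by the choice of $\eta$.

For $0\le i\le R$ define
$$Z_i^j=\mathbb E\big[h_j(X^j)\mid Y_1^j,\dots,Y_i^j\big],$$
and write $Z_i=(Z_i^1,\dots,Z_i^r)$ and $\Delta_i^j=Z_i^j-Z_{i-1}^j$. For $\xi>0$ let $J(z)=\prod_j(z_j+\xi)^{1-\theta}$ on $[0,1]^r$. The sequences $X^j$ are independent given all the points $Y_i^j$. Hence the left side of (4.4) equals $\mathbb E\prod_jZ_R^j$, which is at most $\mathbb EJ(Z_R)$.

Condition on all $Y_k^j$ with $k<i$. Then $\Delta_i^j$ is a function of $Y_i^j$ with mean zero. Denote its variance by $s_j^2$. The point $Y_i^j$ has distribution $\nu_{e_j}$ whether or not coordinate $i$ is shared, and the $r$ points are independent when it is not. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Delta_i^j\Delta_i^l]\le\rho s_js_l\qquad(j\ne l).$$

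Expand $J(Z_i)$ at $z=Z_{i-1}$, and put $\tilde s_j=s_j/(z_j+\xi)$. The linear term has mean zero. The quadratic term has mean at most
$$\frac{(1-\theta)J(z)}2\Big(-\theta\sum_j\tilde s_j^2+(1-\theta)\rho\sum_{j\ne l}\tilde s_j\tilde s_l\Big)\le0,$$
because $\rho(r-1)\le\theta$. The third derivatives of $J$ are bounded in terms of $r$ and $\xi$. Summing over $i$, we obtain
$$\mathbb EJ(Z_R)\le J(Z_0)+C(r,\xi)\sum_{j=1}^r\sum_{i=1}^R\mathbb E|\Delta_i^j|^3.\tag{4.5}$$

It remains to bound the third moments. Fix $j$ and drop it from the notation. For a fixed prefix $X_{<i}$ define a function of a point $\omega$ by
$$g(\omega)=\mathbb E[h\mid X_{<i},X_i=\omega]-\mathbb E[h\mid X_{<i}].$$
Clearly $|g|\le1$. Given the prefix, symmetry shows that $g(X_i),\dots,g(X_{2R})$ are the projections of $h$ onto the mean-zero functions of the individual remaining coordinates. These projections are orthogonal, there are more than $R$ of them, and $h$ has variance at most 1. Thus, for every prefix,
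$$\mathbb Eg^2\le1/R.\tag{4.6}$$
Let $P$ act on the first component of a point. Then $\Delta_i$ is the average of $(Pg)(Y_i)$ over the prefixes $X_{<i}$ generated from $Y_{<i}$. By Jensen's inequality, $\mathbb E|\Delta_i|^3$ is at most the maximum of $\mathbb E|Pg|^3$ over prefixes.

Let $\tau$ be the reciprocal of a positive integer. Let $g'$ equal $g$ where $|g|\le\tau$, and 0 elsewhere. By (4.6), $\mathbb E|Pg'|^3\le\tau/R$. Let $B$ be the set of $u\in U$ such that $|g(u,c)|>\tau$ for some label $c$ of positive probability. Then $|P(g-g')|\le P1_B$, and $B$ has measure at most $Q/(R\tau^2)$.

The set $B'=\{u:(P1_B)(u)>\tau^2\}$ has measure at most $Q/(R\tau^4)\le M\delta$, where $M=8rQ/\tau^4$. By (4.3) and $\delta\le1/R$,
$$\mathbb E(P1_B)^3\le\tau^4\,\mathbb E1_B+\langle1_{B'},P1_B\rangle\le\frac{Q\tau^2+9M^2\eta}R.$$
Consequently the double sum in (4.5) is at most $4r(\tau+Q\tau^2+9M^2\eta)$, which does not depend on $R$ or $\delta$. Choosing first $\xi$, then $\tau$, and then $\eta$ sufficiently small proves (4.4). □

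## 5. Necessity of the exchange condition.

We apply Theorem 4.1 with $\theta=1/(4r)$ to models with a single constraint. The following lemma, with $\beta=\alpha/(128r^3)$, then gives Theorem 2.1(ii). The lemma itself uses no complexity assumption.

LEMMA 5.1. *Let $\theta=1/(4r)$ and $0<\beta\le1$. Suppose that $\max_yF_\theta(y)\ge\beta\,\mathrm{val}$ in every model with one constraint and payoff function $\varphi$. Then $K(\varphi)\le C_r\beta^{-3r^3}$.*

*Proof.* Put
$$m=\big\lceil(2r^{2r+1}/\beta)^{4/3}\big\rceil,\qquad\Lambda=2m(2rm)^r/\beta,\qquad K=\lceil\Lambda^{r^2}\rceil.$$
Then $K\ge rm$. Since $\frac43(r+1)+1\le3r$, we also have $K\le C_r\beta^{-3r^3}$. We verify the $K$-exchange condition.

Fix $a$, $\preceq$, and $t_1,\dots,t_K$. After permuting the arguments of $\varphi$ we may assume that $\preceq$ is the usual order. Let $s^*$ be the largest payoff of a substitute, and let $T_1,\dots,T_K$ be a uniformly random rearrangement of $t_1,\dots,t_K$.

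Introduce symbols $\mathsf a_1,\dots,\mathsf a_r,\mathsf t_1,\dots,\mathsf t_{rm}$. The symbol $\mathsf a_l$ stands for $a_l$ and has *level* $l$. The symbol $\mathsf t_k$ stands for $T_k$ and has level $r+1$. A *word* $\omega$ is an $r$-tuple of symbols. It has a vector of levels and a random payoff $\varphi(\omega)$. The mean of this payoff does not change when the $\mathsf t$-symbols are permuted.

Let $\Psi(\ell)$ be the largest mean payoff of a word with level vector $\ell$. Let $\Psi^+(\ell)$ be the maximum of $\Psi(\ell')$ over $\ell'\ge\ell$, $\ell'\ne\ell$, or 0 if there is no such $\ell'$. We claim that, whenever $\ell_j\ge j$ for all $j$,
$$\Psi(\ell)\le\Lambda\max\{\Psi^+(\ell),s^*\}.\tag{5.1}$$
Starting from $(1,\dots,r)$, a level vector can increase at most $r(r+1)/2\le r^2-1$ times. So (5.1) gives $\varphi(a)=\Psi(1,\dots,r)\le\Lambda^{r^2}s^*$, as required.

To prove (5.1), let $k$ be the number of positions with $\ell_j\le r$. Put $\kappa=1/m$ if $k\ge2$, and $\kappa=1$ otherwise. Take a word attaining $\Psi(\ell)$. By renaming its $\mathsf t$-symbols, make $m$ copies $\omega^1,\dots,\omega^m$, no two of which share a $\mathsf t$-symbol.

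Define a distribution on words as follows. With probability $\kappa$ take a uniformly random copy. Otherwise take the constant word on a uniformly random $\mathsf t$-symbol. In position $j$, every $\mathsf t$-symbol has probability at most $1/m$. The only $\mathsf a$-symbol that can occur there is $\mathsf a_{\ell_j}$, when $\ell_j\le r$, and it has probability $\kappa$.

For each outcome of $T$ this gives a distribution $\lambda$ on $D^r$. Consider the model with vertices $1,\dots,r$, one constraint of unit weight with distribution $\lambda$, and multiplicities $n_j=N^{\ell_j}$ for a large integer $N$. Every feasible $y$ satisfies
$$y_j(b)\le\min\Big\{1,\sum_iN^{\ell_i-\ell_j}x_i(b)\Big\}.$$
Hence $y_j(b)$ is at most the sum, over the symbols $\mathsf s$ standing for $b$, of
$$c_j(\mathsf s)=\begin{cases}r/N&\text{if the level of }\mathsf s\text{ is below }\ell_j,\\ \min\{1,r\kappa\}&\text{if it equals }\ell_j\le r,\\ r/m&\text{if it equals }\ell_j=r+1,\\ 1&\text{if it is above }\ell_j.\end{cases}$$

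Apply the assumption of the lemma and the subadditivity of $z\mapsto z^{1-\theta}$. Let $N\to\infty$ and take expectations over $T$. This yields
$$\beta\kappa\,\Psi(\ell)\le\sum_\omega\mathbb E\varphi(\omega)\prod_jc_j(\omega_j)^{1-\theta},\tag{5.2}$$
where the sum runs over words with level vector at least $\ell$. We absorb some of these terms into the left side.

If $k\ge2$, consider all words with level vector exactly $\ell$. There are at most $(rm)^{r-2}$ of them, each with coefficient $(r/m)^{r(1-\theta)}\le r^rm^{-r+1/4}$. They contribute at most $r^{2r}m^{-7/4}\Psi(\ell)\le\beta\kappa\Psi(\ell)/2$.

If $k\le1$, consider the words with level vector $\ell$ that repeat a $\mathsf t$-symbol. There are at most $r^2(rm)^{r-k-1}$ of them, each with coefficient at most $r^rm^{-(r-k)+1/4}$. They contribute at most $r^{2r+1}m^{-3/4}\Psi(\ell)\le\beta\kappa\Psi(\ell)/2$. Every other word with level vector $\ell$ stands for a substitute.

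In both cases at most $(2rm)^r$ words remain in (5.2). Each has coefficient at most 1 and mean payoff at most $\max\{\Psi^+(\ell),s^*\}$. Since $\kappa\ge1/m$, inequality (5.1) follows. □

## 6. A fixed payoff function.

For a single $\varphi$, finiteness of the exchange number depends only on the support of $\varphi$, and ETH can replace SSE.

A *ranking* is a linear order on $D$, and its largest label is the *top*. One should think of the labels as ranked by the sizes of their parts. A tuple with positive payoff is *maximal* if no other tuple with positive payoff is at least as large in every coordinate.

We use the following theorem of Manurangsi [Ma17]. There is $c_0>0$ such that, under ETH, no polynomial-time algorithm given an $h$-vertex graph and an integer $k$ distinguishes the case where the graph has a $k$-clique from the case where every $k$ vertices span at most $h^{-1/(\log\log h)^{c_0}}\binom k2$ edges.

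THEOREM 6.1. *Fix $\varphi$. Then $K(\varphi)<\infty$ if and only if, for every ranking, every maximal tuple has at most one coordinate different from the top. In this case* MAX CSP($\varphi$) WITH GSP *has a constant-factor approximation. Otherwise, under ETH, no deterministic polynomial-time algorithm has ratio $n^{-1/(\log\log n)^{c}}$, where $c$ is an absolute constant.*

*Proof.* Suppose that $K(\varphi)<\infty$ and that $a$ is maximal. Order the positions by nondecreasing rank of $a_j$, and let every $t_k$ be the top. Every substitute dominates $a$, and some substitute has positive payoff. So $a$ is itself a substitute, and has at most one coordinate different from the top.

Conversely, suppose that the condition on rankings holds, and let $q=|D|$. Choose $K\ge rq$ at least as large as the ratio of any two positive payoffs. Let $a$, $\preceq$, and $t_1,\dots,t_K$ be given, with $\varphi(a)>0$. Some label $t$ occurs $r$ times among the $t_k$. Rank $t$ at the top. Below it put the other labels of $a$, a label being higher when its last occurrence under $\preceq$ is later. Put all remaining labels at the bottom.

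A maximal tuple $b\ge a$ differs from $(t,\dots,t)$ in at most one position $j$, and there $b_j=a_l$ for some $l\succeq j$. Thus $b$ is a substitute with $\varphi(b)\ge\varphi(a)/K$. The constant factor now follows from Theorem 2.1(i).

Finally, let $a$ be maximal for a ranking $\varrho:D\to[q]$, with two coordinates, say $a_1$ and $a_2$, different from the top. Let $H$ be a graph with $h$ vertices and at least one edge. Let $2\le k\le h$, and let $\Delta$ be the largest number of edges spanned by $k$ vertices. Put $N=rh^3$ and create disjoint sets $V_1,\dots,V_r$. For $j=1,2$, the set $V_j$ has $N^{\varrho(a_j)}$ copies of each vertex of $H$. For $j\ge3$, it has $N^{\varrho(a_j)}$ vertices.

For every ordered pair $(u,v)$ of adjacent vertices of $H$, spread unit weight evenly over the tuples in $V_1\times\dots\times V_r$ that begin with a copy of $u$ and a copy of $v$. For each label $b$ other than the top, set $p_b=rkN^{\varrho(b)}$ and add $p_b$ isolated vertices. The size of the top part is $\sum_j|V_j|$.

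Give the labels $a_1$ and $a_2$ to the copies of a densest $k$-set in $V_1$ and $V_2$, respectively, and give $a_j$ to all of $V_j$ for $j\ge3$. This extends to a feasible labeling, so $\mathrm{OPT}\ge2\varphi(a)\Delta$.

Now consider any feasible labeling. A vertex of $V_j$ lies in constraints of total weight at most $h^2/N^{\varrho(a_j)}$. At most $qrkN^{\varrho(a_j)-1}$ vertices have a label below $a_j$. Hence the constraints whose labels do not dominate $a$ have total weight at most $rq$.

By maximality, every other constraint with positive payoff is labeled exactly $a$. These constraints have weight at most $\sum_{(u,v)}y_uy'_v$, where $y_u$ and $y'_v$ are the fractions of copies labeled $a_1$ in $V_1$ and $a_2$ in $V_2$. Both vectors lie in $[0,1]^h$ and have sum at most $rk$. The bilinear form is maximized over this region at $0/1$ vectors. Splitting their supports into at most $3r$ pieces each, of size at most $\lfloor k/2\rfloor$, bounds it by $18r^2\Delta$.

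Thus $\mathrm{OPT}=\Theta_\varphi(\Delta)$, while $h\le n\le h^{O_\varphi(1)}$. Manurangsi's theorem gives the claim with $c=c_0+1$. □

## 7. The linear relaxation.

We now return to the method of [AHS01]. A *fractional solution* of an instance is a family $x=(x_v)$ of distributions on $D$ with $\sum_vx_v=p$. Put $F=F_0$ and
$$L(x)=\sum_ew_e\max_{\lambda_e}\mathbb E_{\lambda_e}\varphi_e,$$
where $\lambda_e$ ranges over the distributions with marginals $x_{e_1},\dots,x_{e_r}$. Maximizing $L$ is a linear program, and $L\ge F$. For directed cuts, $F$ and $L$ are the functions used in [AHS01].

That paper shows that $F(x)/L(x)$ can be arbitrarily small even for an approximable problem. We therefore consider
$$\gamma=\inf\ \frac{\max_yF(y)}{\max_xL(x)},\tag{7.1}$$
with the infimum over instances having $\max L>0$. We write $\gamma(\varphi)$ when the sizes are arbitrary. We write $\gamma(\Gamma,\pi)$ when the payoff functions come from $\Gamma$ and $p=n\pi$.

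The number $\gamma$ is the asymptotic integrality gap in the following sense. Replace each vertex by $N$ copies and spread each constraint evenly over the copies of its vertices. This does not change $\max L$, since $L$ is concave, and the integral optimum tends to $\max F$ as $N\to\infty$.

THEOREM 7.1. *For every nonzero $r$-ary $\varphi$, without any complexity assumption,*
$$c_rK(\varphi)^{-r-1}\le\gamma(\varphi)\le C_rK(\varphi)^{-1/(3r^3)}.$$

*Proof.* A model becomes an instance when each vertex $v$ is replaced by $n_v$ copies in the way just described. Hence $\max F_\theta\ge\max F_0\ge\gamma(\varphi)\,\mathrm{val}$ in every model, and Lemma 5.1 gives the upper bound.

For the lower bound let $K=K(\varphi)<\infty$ and $\pi=p/n$. We also write $\pi$ for the fractional solution equal to $\pi$ at every vertex. Redefine $\bar\varphi$ and $g_j(b)$ using independent samples from $\pi$ in place of distinct slots. Drawing $t_1,\dots,t_K$ independently from $\pi$ gives (3.2) for every $a\in D^r$, without the factor $(r+1)^r$.

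Let $x$ be a fractional solution. For each pair $(j,l)$, take a doubly stochastic matrix $\hat z$ dominating (3.3), and put $x^{jl}_u=\sum_v\hat z_{uv}x_v$. This is again a fractional solution. Averaging (3.2) over the distributions $\lambda_e$ gives
$$\begin{aligned}\frac{L(x)}{K^{r+1}}&\le W\bar\varphi+\sum_{j,l}\sum_{u,b}d_j(u)\,x_u^{jl}(b)\,g_j(b)\\&\le F(\pi)+2^r\sum_{j,l}F\Big(\frac{x^{jl}+\pi}2\Big).\end{aligned}$$
The last step expands $F$ multilinearly and keeps the term with $x^{jl}$ in position $j$ and $\pi$ elsewhere. The right side is at most $(1+2^rr^2)\max F$. □

The passage from $x$ to $(x^{jl}+\pi)/2$ plays, for a general payoff function, the role that ROUND2 of [AHS01] plays for directed cuts. For fixed proportions, the relaxation describes the best ratio much more closely.

THEOREM 7.2. *Fix a finite set $\Gamma$ of nonzero $r$-ary payoff functions on $D$, with $|D|\ge2$, and a rational distribution $\pi$ on $D$ with $\mu=\min_b\pi(b)>0$. Consider the instances with $p=n\pi$, and let $\gamma=\gamma(\Gamma,\pi)$.*

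(i) *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm with ratio $\gamma-\varepsilon$.*

(ii) *Under SSE, every randomized polynomial-time algorithm has ratio at most $2^{r+7}r^3\lceil\log_2(1/\mu)\rceil\,\gamma$.*

*Proof.* (i) We use the variable folding of Raghavendra and Steurer [RS09]. Normalize $W=1$. Then $\max L\ge F(\pi)$ is bounded below by a positive constant, so small additive errors are harmless. In this part the implied constants depend on $\Gamma$ and $\pi$.

Compute a maximizer $x$ of $L$. For a small constant $\xi>0$, divide $[0,1]^D$ into boxes of side $\xi$, and group the vertices according to the box containing $x_v$. Let $\bar x$ be obtained by averaging $x$ within each group. It is a fractional solution. Coupling each $x_v$ with $\bar x_v$ shows that $L(\bar x)\ge L(x)-O(\xi)$.

We claim that some fractional solution $y$, constant on groups, has $F(y)\ge\gamma L(\bar x)$. To see this, take $N$ copies of every vertex. Spread each constraint $e$ evenly over the tuples of distinct copies whose $j$th member belongs to the group of $e_j$, for all $j$. In the new instance $\max L\ge L(\bar x)$, so some fractional solution has $F$-value at least $\gamma L(\bar x)$. Its group averages form a fractional solution of the original instance with the same $F$-value up to $O(1/N)$. Letting $N\to\infty$ proves the claim.

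The solutions that are constant on groups form a polytope of bounded dimension, and $F$ has a bounded Lipschitz constant on it. Enumerate the boxes of side $\xi$ in this space, and use linear programming to pick a point of the polytope in each box that meets it. The best of these points, $y$, has $F(y)\ge\gamma L(x)-O(\xi)$.

Independently for each $v$, choose the label $b$ with probability $(1-\xi)y_v(b)$, and no label with probability $\xi$. If no label is used too often, complete the labeling arbitrarily. Otherwise output any feasible labeling. By Hoeffding's inequality the second case has probability $o(1)$ as $n\to\infty$. The expected value is thus at least $(1-\xi)^rF(y)-o(1)$. Choose $\xi$ small, and solve instances with boundedly many vertices by enumeration.

(ii) Note that $\gamma>0$. Take an instance with $\max F\le2\gamma\max L$. A rational optimal solution of its relaxation is a model with unit multiplicities and value $\max L$. Put $\theta=1/(r\lceil\log_2(1/\mu)\rceil)$.

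If $y$ is feasible, so is $y'=(y+\pi)/2$. Since $2y'_v(b)\ge\mu$,
$$y_v(b)^{1-\theta}\le(2y'_v(b))^{1-\theta}\le2\mu^{-\theta}y'_v(b).$$
As $\mu^{-r\theta}\le2$, we get $F_\theta(y)\le2^{r+1}F(y')\le2^{r+2}\gamma\max L$. Substituting this into (4.1) proves (ii). □

Under SSE the logarithm cannot be removed. For DENSEST $k$-SUBGRAPH with $k=\mu n$, balanced complete bipartite graphs show that $\gamma\le\mu$, whereas a ratio $\Omega(\mu\log(1/\mu))$ is achievable [GL22].

## 8. Two special cases.

We finish with two families in which the exchange condition takes a familiar form. In both, the number of parts is unrestricted.

**8.1. Digraph patterns.** Let $H$ be a loopless digraph on $D$, and let $\varphi$ be the indicator of its arcs. The problem is to partition a weighted digraph into parts of given sizes so as to maximize the weight of the arcs that follow $H$. A single arc gives MAX DICUT WITH GSP.

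A digraph is *semicomplete* if every two vertices are joined by at least one arc. A *blow-up* replaces each vertex by a set of nonadjacent copies with the same in-neighbors and out-neighbors.

COROLLARY 8.1. *Over all blow-ups $H$ of semicomplete digraphs, with $H$ part of the input, the problem can be approximated within an absolute constant. For every other fixed loopless $H$, it has no constant-factor approximation under either SSE or ETH.*

*Proof.* Let $H$ be such a blow-up, let $(a_1,a_2)$ be an arc, and put $t=t_1$. The pairs $(a_1,t)$ and $(t,a_2)$ are substitutes. If neither is an arc, then $t$ is a copy of neither $a_1$ nor $a_2$, so both $(t,a_1)$ and $(a_2,t)$ are arcs. Whatever the order $\preceq$, one of these two is a substitute. Hence $K(\varphi)=2$.

Conversely, let $K(\varphi)<\infty$, let $s$ and $t$ be nonadjacent, and let $(s,c)$ be an arc. Take $a=(s,c)$, the order $2\prec1$, and all $t_k=t$. The substitutes are $(t,t)$, $(s,t)$, $(t,s)$, and $(t,c)$, so $(t,c)$ must be an arc. The argument for entering arcs is symmetric. Thus nonadjacent vertices have the same in-neighbors and out-neighbors, and $H$ is a blow-up of a semicomplete digraph. Theorems 2.1 and 6.1 complete the proof. □

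In particular, every tournament pattern is approximable. The directed triangle shows why a substitute must be allowed to move a label to a different position.

**8.2. Quadratic assignment.** Let $\varphi$ be a symmetric matrix with zero diagonal. Our problem is then maximum quadratic assignment with $p_b$ sites located at the point $b$. Let $C(\varphi)$ be the least $C\ge1$, possibly infinite, such that
$$\varphi(a,b)\le C\big(\varphi(a,t)+\varphi(t,b)\big)\qquad\text{for all }a,b,t.$$
Taking all $t_k$ equal shows that $C(\varphi)\le K(\varphi)$. Using only the substitutes $(a,t_1)$ and $(t_1,b)$ shows that $K(\varphi)\le\lceil2C(\varphi)\rceil$. Corollary 2.2 therefore gives the following converse to the metric algorithm of [ArHS01].

COROLLARY 8.2. *Assume SSE. For a class of nonnegative symmetric matrices with zero diagonal, maximum quadratic assignment with arbitrary multiplicities of the points has a constant-factor approximation if and only if all matrices in the class satisfy the triangle inequality up to a common constant factor.*

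## REFERENCES

[AHS01] A. AGEEV, R. HASSIN, AND M. SVIRIDENKO, *A 0.5-approximation algorithm for MAX DICUT with given sizes of parts*, SIAM J. Discrete Math., 14 (2001), pp. 246–255.

[AS99] A. A. AGEEV AND M. I. SVIRIDENKO, *Approximation algorithms for maximum coverage and max cut with given sizes of parts*, in Proceedings of IPCO, 1999, pp. 17–30.

[AS00] A. A. AGEEV AND M. I. SVIRIDENKO, *An approximation algorithm for hypergraph max k-cut with given sizes of parts*, in Proceedings of ESA, 2000, pp. 32–41.

[ArHS01] E. M. ARKIN, R. HASSIN, AND M. SVIRIDENKO, *Approximating the maximum quadratic assignment problem*, Inform. Process. Lett., 77 (2001), pp. 13–16.

[AuS19] P. AUSTRIN AND A. STANKOVIĆ, *Global cardinality constraints make approximating some Max-2-CSPs harder*, in Proceedings of APPROX/RANDOM, 2019, article 24.

[BM10] A. A. BULATOV AND D. MARX, *The complexity of global cardinality constraints*, Log. Methods Comput. Sci., 6 (2010).

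[DMN13] A. DE, E. MOSSEL, AND J. NEEMAN, *Majority is stablest: Discrete and SoS*, in Proceedings of STOC, 2013.

[GL22] S. GHOSHAL AND E. LEE, *A characterization of approximability for biased CSPs*, in Proceedings of STOC, 2022; arXiv:2201.04617.

[GL23] S. GHOSHAL AND E. LEE, *On lifting integrality gaps to SSEH hardness for globally constrained CSPs*, in Proceedings of FOCS, 2023; arXiv:2308.09667.

[HR00] R. HASSIN AND S. RUBINSTEIN, *Approximation algorithms for maximum linear arrangement*, in Proceedings of SWAT, 2000, pp. 231–236.

[KS15] S. KHOT AND R. SAKET, *Approximating CSPs using LP relaxation*, in Proceedings of ICALP, 2015.

[MMS14] K. MAKARYCHEV, R. MANOKARAN, AND M. SVIRIDENKO, *Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm*, ACM Trans. Algorithms, 10 (2014).

[MPV25] Y. MAKARYCHEV, M. R. PITTU, AND A. VAKILIAN, *Max-Cut with multiple cardinality constraints*, in Proceedings of APPROX/RANDOM, 2025, article 13; arXiv:2507.12607.

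[Ma17] P. MANURANGSI, *Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph*, in Proceedings of STOC, 2017.

[Ra08] P. RAGHAVENDRA, *Optimal algorithms and inapproximability results for every CSP?*, in Proceedings of STOC, 2008.

[RS09] P. RAGHAVENDRA AND D. STEURER, *How to round any CSP*, in Proceedings of FOCS, 2009.

[RS10] P. RAGHAVENDRA AND D. STEURER, *Graph expansion and the unique games conjecture*, in Proceedings of STOC, 2010.

[RST12] P. RAGHAVENDRA, D. STEURER, AND M. TULSIANI, *Reductions between expansion problems*, in Proceedings of CCC, 2012.

[RT12] P. RAGHAVENDRA AND N. TAN, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proceedings of SODA, 2012.
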